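\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathcal{V}}

\begin{document}

\title{\LARGE\bf $\mathcal{H}_\infty$ Interval Observers for Detectable Nonlinear Discrete-Time Networks: A Volume Law for the Worst-Case Optimal Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the smallest achievable $\mathcal{H}_\infty$ gain of interval observers for globally Lipschitz discrete-time (DT) networks of bounded degree with additive noise. A finite gain requires incremental detectability with some constant $\gamma$. We show that the worst case over all $\gamma$-detectable plants on a graph is governed by the number of nodes within distance of order $\gamma^2$ of a node. The upper bound is achieved by a local, correct-by-construction and input-to-state stable (ISS) observer. The lower bound applies to every correct framer and matches it up to constants and an arbitrarily small loss in the exponent. It uses time-varying plants with many sensors per node and with sufficiently large, fixed node dimension and Lipschitz constant. Consequently, uniform detectability guarantees a gain independent of the network size exactly on graph families of subexponential growth. Finally, for $\lambda$-contracting plants on families with growth rate $\beta$, the gain is size-independent if $\lambda^2\beta<1$ and can be unbounded if $\lambda^2\beta>1$, even for smooth time-invariant plants of fixed node dimension.
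\end{abstract}

\section{Introduction}

Monitoring and fault detection call for state bounds that hold for every admissible noise realization. Interval observers supply such bounds with two numbers per state \cite{efimov}, which makes them a natural choice for plants with many interconnected components. One measure of their accuracy is the $\mathcal{H}_\infty$ gain from the widths of the noise intervals to the widths of the state intervals.

In \cite{source}, a bound on this gain was minimized for bounded-Jacobian systems by combining mixed-monotone decompositions with semi-definite programs. Later designs added degrees of freedom \cite{pati,chapter}. These programs optimize within a fixed observer structure, so infeasibility or a large optimal value does not reveal whether a better observer exists. Existence has been established for all detectable linear systems using lifted coordinates \cite{zhu}, and for a class of nonlinear DT systems using Kazantzis--Kravaris/Luenberger transformations \cite{dinh}. These results do not address how the best gain depends on the size of the plant. On the other hand, nonlinear detectability \cite{allan} can be certified for arbitrarily large networks by small-gain conditions \cite{gatke}. This raises the question of whether uniformly detectable networks have uniformly accurate interval observers.

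Spatial decay suggests a partial answer. Inverses of well-conditioned local matrices decay away from the diagonal \cite{demko,sun}, as do local sensitivities of graph-structured nonlinear programs \cite{saz}. Combined with subexponential growth of the graph, such decay yields near-optimal distributed linear-quadratic control \cite{lqr}. Interval estimation, however, requires global bounds on all trajectories that are consistent with the data. Moreover, these works do not say whether a growth condition is needed when the estimator may be centralized and arbitrarily complex.

In this paper, we answer the question for globally Lipschitz DT networks of bounded degree with additive noise. Let $b_G(r)$ be the largest size of a ball of radius $r$ in the graph $G$, and let $\Vol_G(g)=g^2\max_r b_G(r)e^{-r/g}$. For large $\gamma$, we prove that the optimal gain, in the worst case over $\gamma$-detectable plants, satisfies
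\begin{equation}\label{eq:law}
c\,\Vol_G(c\gamma^2)^{1/2-\eta}\le\Gamma_G^*\le C\,\Vol_G(C\gamma^2)^{1/2}.
\end{equation}
The constants do not depend on $G$ or $\gamma$, and $\eta>0$ is as small as desired if the node dimension and Lipschitz constant are large enough. Plants may be time-varying and may have any number of sensors. It follows that subexponential growth is necessary and sufficient for detectability to guarantee a size-independent gain. The lower bound concerns the set of consistent states itself, so no choice of coordinates, decomposition function or set representation avoids it. We also locate the threshold $\lambda^2\beta=1$ for contracting networks, which have point observers of size-independent gain on every graph.

\section{Preliminaries}

\emph{Notation.} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and all Lipschitz constants refer to it. Inequalities, absolute values and maxima of vectors are taken entrywise. For a vector $z$ indexed by a set containing $U$, $\|z\|_U$ is the norm of its restriction to $U$. The standard basis vectors are $\mathbf e_1,\mathbf e_2,\dots$, and $\mathbf 1$ is the all-ones vector. Graphs $G=(V,E)$ are finite and undirected, and $B(i,r)$ is the set of nodes within distance $r$ of $i$.

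\begin{defn}[Effective Volume and Growth]\label{def:vol}
For integers $r\ge0$ and real $g>0$, let $b_G(r)\triangleq\max_i|B(i,r)|$ and
\[
\Vol_G(g)\triangleq g^2\max_{r\ge0}b_G(r)e^{-r/g}.
\]
For a family $\mathcal F$ of graphs of bounded degree, let $b(r)\triangleq\sup_{G\in\mathcal F}b_G(r)$. Its growth rate is $\beta\triangleq\lim_r b(r)^{1/r}$, and it has subexponential growth if $\beta=1$.
\end{defn}

Since $b(r+s)\le b(r)b(s)$, the limit exists and $b(r)\ge\beta^r$. Hence
\begin{equation}\label{eq:growth}
\sup_{G\in\mathcal F}\Vol_G(g)\ \text{is}\
\begin{cases}\text{finite}&\text{if } g\ln\beta<1,\\ \text{infinite}&\text{if } g\ln\beta>1.\end{cases}
\end{equation}

\begin{prop}[Lipschitz Extension, \cite{kirszbraun}]\label{prop:kirsz}
A Lipschitz map from a subset of $\R^k$ to $\R^l$ extends to all of $\R^k$ with the same Lipschitz constant.
\end{prop}

\section{Problem Formulation}

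\noindent\textbf{\emph{System Assumptions.}} Consider the following plant on a graph $G$ of maximum degree at most $d$:
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{i,t+1}&=f_{i,t}(x_t)+w_{i,t},\\
y_{i,t}&=h_{i,t}(x_t)+v_{i,t},
\end{aligned}\qquad i\in V,\ t\ge0.
\end{equation}
Here $x_{i,t}\in\R^m$, and $y_{i,t}$ has any finite dimension. Nodes without sensors have $h_{i,t}=0$. The dependence on $t$ accounts for known inputs.

\begin{assumption}\label{ass:lip}
The maps $f_{i,t}$ and $h_{i,t}$ are known and $\Lambda$-Lipschitz, and they depend only on the states of the nodes in $B(i,1)$.
\end{assumption}

\begin{assumption}\label{ass:noise}
Intervals $[\underline x_0,\overline x_0]\ni x_0$, $[\underline w_t,\overline w_t]\ni w_t$ and $[\underline v_t,\overline v_t]\ni v_t$, as well as $y_t$, are available at time $t$. The intervals are arbitrary, with widths $\Delta x_0,\Delta w_t,\Delta v_t\ge0$.
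\end{assumption}

We call a pair $(i,t)$ a \emph{site}. For any state sequence $x$ on $V\times\{0,\dots,T\}$, its \emph{residual} $K(x)$ is given by
\[
K_{i,t}(x)\triangleq\big(x_{i,t}-f_{i,t-1}(x_{t-1}),\ h_{i,t}(x_t)\big),\quad f_{i,-1}\triangleq0.
\]
The sequence is consistent with the data if and only if $K(x)$ lies in a known interval $Z$. The width of $Z$ is $\delta$, where $\delta_0=(\Delta x_0,\Delta v_0)$ and $\delta_t=(\Delta w_{t-1},\Delta v_t)$ for $t\ge1$. Each $K_{i,t}$ is $(1+\Lambda)$-Lipschitz, and each site enters at most $2(d+1)$ of these maps. Thus $K$ is $\kappa$-Lipschitz, with
\[
\kappa\triangleq(1+\Lambda)\sqrt{2(d+1)}.
\]

The next definition follows \cite{source}, except that the noise widths may vary with time and the initial width is counted as an input. We write $\|\cdot\|_{[0,T]}$ for the norm over all sites up to time $T$.

\begin{defn}[Framers, Gain and Stability]
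A correct framer is any causal map from the data to bounds satisfying $\underline x_t\le x_t\le\overline x_t$ for all consistent sequences. Its framer error is $\varepsilon_t\triangleq\overline x_t-\underline x_t$. Its $\mathcal H_\infty$ gain is the least $\Gamma$ such that
\[
\|\varepsilon\|_{[0,T]}\le\Gamma\|\delta\|_{[0,T]}
\]
for all $T$ and all data generated by the plant. It is an ISS interval observer if, for some $c>0$ and $\vartheta\in(0,1)$, it always satisfies $\|\varepsilon_t\|\le c\,(\vartheta^t\|\Delta x_0\|+\sup_s\|(\Delta w_s,\Delta v_s)\|)$.
\end{defn}

\begin{defn}[Detectability]
For $\gamma\ge1$, the plant is $\gamma$-detectable if, for all $T$ and all state sequences $x,x'$,
\begin{equation}\label{eq:det}
\|x-x'\|_{[0,T]}\le\gamma\|K(x)-K(x')\|_{[0,T]}.
\end{equation}
\end{defn}

This is an $\ell_2$ form of incremental input/output-to-state stability. It follows from the exponential form in \cite{allan,gatke} by Young's convolution inequality.

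\begin{prop}[Necessity of Detectability]
If some correct framer has gain at most $\Gamma$, where $\Gamma\ge1$, then the plant is $\Gamma$-detectable.
\end{prop}
\begin{proof}
Given $x,x'$, take $y=0$ and choose the intervals so that $Z$ is the smallest interval containing $K(x)$ and $K(x')$. Both sequences are consistent. Hence $|x-x'|\le\varepsilon$, while $\delta=|K(x)-K(x')|$.
\end{proof}

\begin{problem}\label{prob}
Let $\Gamma_G^*(m,\Lambda,\gamma)$ be the supremum, over $\gamma$-detectable plants \eqref{eq:plant} satisfying Assumptions \ref{ass:lip} and \ref{ass:noise}, of the infimal gain of a correct framer. Determine how $\Gamma_G^*$ depends on $G$ and $\gamma$, and design an ISS interval observer with comparable gain.
\end{problem}

\section{Proposed Interval Observer}

\subsection{Interval Observer Design}

Each node subdivides the intervals stored in a space-time window and discards the parts that contradict the data. Subdivision is standard in set inversion \cite{jaulin} and was recently used for state estimation in \cite{holzinger}. What matters here is that the window and the resolution can be fixed in advance.

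Fix positive integers $N,M$ and initialize with $[\underline x_0,\overline x_0]$. For a site $(i,t)$, define
\[
B_\ell\triangleq B(i,\ell)\times\{\max(0,t-\ell),\dots,t\},
\]
and let $U\triangleq B_{2N+1}$, $U'\triangleq B_{2N}$ and $\nu\triangleq\|\varepsilon\|_U/M$. The residual on $U'$ depends only on the states on $U$.

Place a grid on the stored interval $[\underline x,\overline x]|_U$, with $M+1$ equally spaced values in each coordinate. Let $\Xi$ consist of the grid points $\xi$ with
\begin{equation}\label{eq:test}
\operatorname{dist}\big(K(\xi)|_{U'},\,Z|_{U'}\big)\le\kappa\nu.
\end{equation}
The proposed observer is
\begin{equation}\label{eq:obs}
\begin{aligned}
\underline x_{i,t+1}&=\min_{\xi\in\Xi}f_{i,t}(\xi_t)-\kappa\nu\mathbf 1+\underline w_{i,t},\\
\overline x_{i,t+1}&=\max_{\xi\in\Xi}f_{i,t}(\xi_t)+\kappa\nu\mathbf 1+\overline w_{i,t}.
\end{aligned}
\end{equation}

\subsection{Observer Correctness (Framer Property)}

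\begin{thm}[Correct Interval Framer]\label{thm:correct}
Under Assumptions \ref{ass:lip} and \ref{ass:noise}, \eqref{eq:obs} is well defined and is a correct framer for all $N,M$.
\end{thm}
\begin{proof}
Suppose a consistent sequence $x$ is framed up to time $t$. The grid point $\xi$ nearest to $x|_U$ satisfies $\|\xi-x\|_U\le\nu$, so it passes \eqref{eq:test}. Moreover, $|f_{i,t}(\xi_t)-f_{i,t}(x_t)|\le\kappa\nu\mathbf 1$. Hence \eqref{eq:obs} frames $x_{i,t+1}$, and the claim follows by induction.
\end{proof}

\subsection{ISS and $\mathcal H_\infty$ Gain}

Throughout this subsection, $g\triangleq\gamma^2\kappa^2\ge2$ and $\rho\triangleq1-1/g$. We first localize \eqref{eq:det} by the hole-filling method from elliptic regularity theory \cite{widman}.

\begin{lem}[Local Detectability]\label{lem:local}
Suppose Assumption \ref{ass:lip} and \eqref{eq:det} hold. Let $\xi,\xi'$ be sequences up to time $t$, and let $e=\xi-\xi'$ and $z=K(\xi)-K(\xi')$. Then, around any site $(i,t)$,
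\[
\|e\|_{B_1}^2\le\rho^N\|e\|_{B_{2N+1}}^2+\kappa^{-2}\sum_{j=0}^{N-1}\rho^j\|z\|_{B_{2j+2}}^2 .
\]
\end{lem}
\begin{proof}
For $\ell\ge3$, let $\xi''$ equal $\xi$ on $B_\ell$ and $\xi'$ elsewhere. On $B_{\ell-1}$ we have $K(\xi'')-K(\xi')=z$. Residuals outside $B_{\ell-1}$ do not depend on the states in $B_{\ell-2}$, so there $K(\xi'')-K(\xi')$ has norm at most $\kappa\|e\|_{B_\ell\setminus B_{\ell-2}}$. Applying \eqref{eq:det} to $\xi''$ and $\xi'$ gives
\[
\|e\|_{B_\ell}^2\le\gamma^2\|z\|_{B_{\ell-1}}^2+g\big(\|e\|_{B_\ell}^2-\|e\|_{B_{\ell-2}}^2\big).
\]
Equivalently, $\|e\|_{B_{\ell-2}}^2\le\rho\|e\|_{B_\ell}^2+\kappa^{-2}\|z\|_{B_{\ell-1}}^2$. Iterate over $\ell=3,5,\dots,2N+1$.
\end{proof}

\begin{thm}[ISS and $\mathcal H_\infty$ Observer Design]\label{thm:upper}
Suppose Assumptions \ref{ass:lip} and \ref{ass:noise} hold and the plant is $\gamma$-detectable. There are $N,M$, depending only on $m,\kappa,\gamma$ and an upper bound for $\Vol_G(4g)$, such that \eqref{eq:obs} is an ISS interval observer with gain
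\[
\Gamma\le4\sqrt{m\,\Vol_G(4\gamma^2\kappa^2)} .
\]
\end{thm}
\begin{proof}
Fix $(i,t)$ and $\xi,\xi'\in\Xi$, extended by zero outside $U$. Then $\|\xi-\xi'\|_U\le\|\varepsilon\|_U$. By \eqref{eq:test}, on $U'$ we can write $K(\xi)-K(\xi')=z'+z''$ with $|z'|\le\delta$ and $\|z''\|\le2\kappa\nu$. Define
\[
\sigma_{i,t}^2\triangleq\sum_{j=0}^{N-1}\rho^j\|\delta\|^2_{B_{2j+2}}.
\]
Lemma \ref{lem:local} and $\sum_{j\ge0}\rho^j=g$ give
\[
\kappa\|\xi-\xi'\|_{B_1}\le\kappa\rho^{N/2}\|\varepsilon\|_U+\sigma_{i,t}+2\kappa\nu\sqrt g .
\]
The right side bounds the oscillation over $\Xi$ of each of the $m$ components of $f_{i,t}$. Therefore
\begin{equation}\label{eq:width}
\|\varepsilon_{i,t+1}\|\le\theta\|\varepsilon\|_U+\sqrt m\,\sigma_{i,t}+\|\Delta w_{i,t}\|,
\end{equation}
where $\theta\triangleq\sqrt m\,\kappa(\rho^{N/2}+4\sqrt g/M)$.

Write $\Vol=\Vol_G(4g)$. Then $b_G(r)\le\Vol e^{r/(4g)}/(4g)^2$, while $\rho^j\le e^{-j/g}$. We can thus choose first $N$ and then $M$, with the stated dependence, so that
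\[
\theta^2(2N+2)\,b_G(2N+1)\le1/4.
\]
The same two bounds yield
\begin{align*}
\Sigma&\triangleq\sum_{j\ge0}\rho^j(2j+3)\,b_G(2j+2)\\
&\le\frac{\Vol e^{1/(2g)}}{16g^2}\sum_{j\ge0}(2j+3)e^{-j/(2g)}\le2\Vol,
\end{align*}
since the last series is at most $(4g+3)(2g+1)$.

A given site lies in the set $B_\ell$ of at most $(\ell+1)b_G(\ell)$ sites $(i,t)$. Taking the Euclidean norm of \eqref{eq:width} over $i\in V$ and $t<T$, and including $\varepsilon_0=\Delta x_0$, we obtain
\[
\|\varepsilon\|_{[0,T]}\le\tfrac12\|\varepsilon\|_{[0,T]}+(\sqrt{m\Sigma}+1)\|\delta\|_{[0,T]} .
\]
Since $\Vol\ge64$, this proves the gain bound.

Taking the norm over $i$ alone gives
\[
\|\varepsilon_{t+1}\|\le\tfrac12\max_s\|\varepsilon_s\|+\sqrt{m\Sigma}\max_s\|\delta_s\|+\|\Delta w_t\|,
\]
where $s$ ranges over the last $2N+2$ times up to $t$. Once time zero has left this window, the contribution of $\Delta x_0$ is halved every $2N+2$ steps. This proves ISS.
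\end{proof}

\subsection{Near-Optimality Among All Framers}

Lemma \ref{lem:local} gives decay over distances of order $\gamma^2$. For linear plants, the decay estimate in \cite{demko}, applied to $K^\top K$, gives order $\gamma$. We now show that the longer scale is attained by nonlinear plants. The idea is to let one uncertain input of fixed dimension select any one of many destinations, without being seen by the sensors. Two such trajectories differ only along two paths, but a framer must cover every destination.

The first ingredient is a sensor that vanishes on a prescribed finite set and sees everything else. It uses Whitney-type covers \cite{whitney}, with coordinates reused across scales as in \cite{assouad}.

\begin{lem}[Sensor with a Prescribed Blind Set]\label{lem:sensor}
Let $S\subset\R^k$ be finite and nonempty, and let $d_S$ be the distance to $S$. There is a map $h$ from $\R^k$ to a finite-dimensional Euclidean space, with Lipschitz constant depending only on $k$, such that $h=0$ on $S$ and, for all $x,x'$,
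\[
\min\{\|x-x'\|,\,d_S(x)+d_S(x')\}\le16\|h(x)-h(x')\| .
\]
\end{lem}
\begin{proof}
For $n\in\mathbb Z$, let $Y_n$ be a maximal $(2^n/36)$-separated subset of $\{2^n\le d_S<2^{n+1}\}$. By volume comparison, $|Y_n|\le145^k|S|$. For $z\in Y_n$, define the bump
\[
\phi_z(x)=\max\{d_S(z)/2-\|x-z\|,0\}.
\]
If $\phi_z(x)>0$, then $\|x-z\|<2^n$ and $2^{n-1}<d_S(x)<3\cdot2^n$. Thus all bumps vanish on $S$, and at most $3\cdot73^k$ are positive at any point.

Enumerate each $Y_n$, and assign the bump of its $j$-th point to the coordinate $(n\bmod4,j)$. Each coordinate of $h$ is the sum of its bumps. These have disjoint supports, so each coordinate is $1$-Lipschitz and $h$ is $\sqrt{6\cdot73^k}$-Lipschitz.

For the lower bound, we may assume that $x\ne x'$ and that $a\triangleq d_S(x)\ge d_S(x')$ is positive. Let $u=(x-x')/\|x-x'\|$. The point $x+au/8$ is at distance between $7a/8$ and $9a/8$ from $S$, so some $z$ in some $Y_n$ lies within $a/32$ of it. Then $\|z-x\|\le5a/32$ and $\langle z-x,u\rangle\ge3a/32$. It follows that $\phi_z(x)\ge a/4$ and, by convexity of the norm,
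\[
\|x'-z\|\ge\|x-z\|+\tfrac35\|x-x'\| .
\]
Hence $\phi_z(x)-\phi_z(x')\ge\min\{a/4,\|x-x'\|/2\}$. This proves the claim unless another bump in the same coordinate is positive at $x'$. In that case $\phi_z(x')=0$, and the other bump has scale at most $n-4$ because $d_S(x')\le a<3\cdot2^n$. Its value is then below $2^{n-4}\le a/8$, so this coordinate still differs by at least $a/8$.
\end{proof}

The second ingredient encodes destinations in a fixed dimension. In a rooted tree, $|u|$ is the depth of a vertex $u$ and $\mathrm{ch}(u)$ is its set of children.

\begin{lem}[Routing Code]\label{lem:code}
Let $\mathcal T$ be a finite rooted tree with $P$ leaves. Let $q\ge2$ be an integer, $L=\lceil\log_qP\rceil$ and $\mu\in(0,1]$. Let $\mathcal A$ consist of the leaves and an idle symbol $\varnothing$. There are maps $s_u:\mathcal A\to\R^{2q}$ and $W_u:\mathcal A^2\to\R_{\ge0}$, for $u\in\mathcal T$, such that, with $E_u(a,a')\triangleq s_u(a)-s_u(a')$:
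\begin{enumerate}[(a)]
\item $s_u(\varnothing)=0$ and $\|s_u\|\le2$, and $\|s_a(a)\|=\mu^{|a|}8^{-L}$ for each leaf $a$;
\item $W_u/8\le\|E_u\|^2\le4W_u$;
\item $\sum_{c\in\mathrm{ch}(u)}W_c\le\mu^2W_u$;
\item $|W_u(\pi)-W_u(\pi')|\le8\|E_u(\pi)-E_u(\pi')\|^2$ for all $\pi,\pi'\in\mathcal A^2$.
\end{enumerate}
\end{lem}
\begin{proof}
It suffices to treat $\mu=1$ and then multiply $s_u$ by $\mu^{|u|}$ and $W_u$ by $\mu^{2|u|}$.

Number the leaves $0,\dots,P-1$ in depth-first order, and write each leaf $a$ with base-$q$ digits $a_1,\dots,a_L$, most significant first. The leaves below or equal to $u$ form an integer interval $I_u$. A \emph{cell of level $j$} is the set of integers in $[0,q^L)$ with prescribed first $j$ digits. The maximal cells contained in $I_u$ partition it. There are at most $2q$ of them at each level, since at most two cells of the preceding level meet $I_u$ without being contained in it. At each level, give them distinct labels in $\{1,\dots,2q\}$.

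If $a\in I_u$ lies in the maximal cell of level $j$ and label $k$, define the word $(X_0(a),\dots,X_L(a))$ by
\[
X_n(a)=\begin{cases}0,&n<j,\\ \mathbf e_k,&n=j,\\ \mathbf e_{1+a_n},&n>j,\end{cases}
\]
and set $\omega_u(a)=64^{-j}$. For all other $a\in\mathcal A$, the word and $\omega_u(a)$ are zero. Let $s_u(a)=\sum_n8^{-n}X_n(a)$. This gives (a).

For a pair $(a,a')$, consider the difference word $X(a)-X(a')$. Let $\ell$ be the first index at which it is nonzero. Let $\ell'$ be the first index $n\ge\ell$ at which the entries of $X_n(a)-X_n(a')$ sum to zero. A missing index is set to $\infty$. Define
\[
W_u(a,a')=64^{-\ell}+64^{-\ell'} .
\]

To prove (d), suppose two difference words first disagree at index $n$; if they coincide, there is nothing to prove. At that index they differ by a nonzero integer vector, and at each later index by a vector of norm at most $2\sqrt2$. So the two values of $E_u$ are at distance at least $8^{-n}(1-2\sqrt2/7)\ge8^{-n}/2$. Each of $\ell,\ell'$ is either the same for both words or at least $n$ for both. So the two values of $W_u$ differ by at most $2\cdot64^{-n}$, which gives (d).

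Taking $\pi'=(\varnothing,\varnothing)$ in (d) gives the first inequality in (b). The second follows from $\|E_u\|\le\frac87\sqrt2\,8^{-\ell}$.

For (c), let $\zeta=64^{-n}$ if $a,a'$ are leaves that first differ in digit $n$. Let $\zeta=0$ if $a=a'$, and $\zeta=1$ otherwise. We claim that
\begin{equation}\label{eq:W}
W_u(a,a')=\min\{\omega_u(a),\zeta\}+\min\{\omega_u(a'),\zeta\}.
\end{equation}
If $a=a'$, or if both lie in one maximal cell of $I_u$, both sides equal $2\zeta$. Otherwise $\omega_u(a),\omega_u(a')\le\zeta$, and $\ell,\ell'$ are the levels of the two maximal cells in increasing order, with level $\infty$ for a symbol outside $I_u$. When the two levels agree, this uses that the labels are distinct. Thus \eqref{eq:W} holds. Finally, $\omega_c(a)\le\omega_u(a)$ for each child $c$, since $I_c\subseteq I_u$, and $\omega_c(a)$ is nonzero for at most one child. This gives (c).
\end{proof}

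Property (d) is the source of the scale $\gamma^2$. A perturbation can raise $W$ only by a multiple of its own energy, with no cross term.

\begin{thm}[Lower Bound for All Framers]\label{thm:lower}
There are absolute constants $\gamma_0,c_0>0$ with the following property. For each $\eta\in(0,1/4]$ there are $m_0,\Lambda_0,c_\eta>0$ such that, for every graph $G$ and every $\gamma\ge\gamma_0$, some $\gamma$-detectable time-varying plant on $G$, with node dimension $m_0$ and Lipschitz constant $\Lambda_0$, forces every correct framer to have gain
\[
\Gamma\ge c_\eta\,\Vol_G(c_0\gamma^2)^{1/2-\eta}.
\]
The output dimension may depend on $G$ and $\gamma$.
\end{thm}
\begin{proof}
Fix an integer $q\ge8^{1/\eta}$ and a parameter $g\ge4$. Set
\[
\mu^2=1-1/g,\quad \tau=\lfloor\log_4g\rfloor,\quad J=\lceil g/(\tau+1)\rceil.
\]
Let $r$ maximize $b_G(r)e^{-4r/g}$, and choose a node $o$ with $|B(o,r)|=b_G(r)$. In this proof, $C$ denotes absolute constants.

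\emph{Step 1: The plant.} Each node has two registers in $\R^{2q}$, so $m_0=4q$. A \emph{slot} is a register at a specified time. We define a tree $\mathcal T$ of slots.

For $i\in B(o,r)$, the tree contains the first register of $i$ at all times from $1+\operatorname{dist}(o,i)$ to $r+1+(J-1)(\tau+1)$. The root is the first register of $o$ at time $1$. For $i\ne o$, the parent of the earliest of these slots is the first register, one step earlier, of a neighbor closer to $o$. The parent of each later slot is the same register one step earlier.

The leaves are the second registers of the nodes $i\in B(o,r)$ at times $r+2+k(\tau+1)$, $0\le k<J$. The parent of such a leaf is the first register of $i$ one step earlier. There are $P=Jb_G(r)$ leaves, each of depth at most $r+g+1$.

Apply Lemma \ref{lem:code} and let $S_u=s_u(\mathcal A)$. By (b) and (c),
\[
\sum_{c\in\mathrm{ch}(u)}\|E_c\|^2\le32\|E_u\|^2 .
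\]
So $s_u(a)\mapsto(s_c(a))_{c\in\mathrm{ch}(u)}$ is well defined and $6$-Lipschitz on $S_u$. Extend it to a map $F_u$ by Proposition \ref{prop:kirsz}, and use $F_u(x_u)$ as the update of the children of $u$. Equip slot $u$ with the sensor $h_u$ that Lemma \ref{lem:sensor} gives for $S_u$.

For the $\tau$ steps following a leaf, the update of its register is multiplication by $2$. We call these slots the \emph{chain} of the leaf. All remaining slots, and the root, have update zero. Slots outside $\mathcal T$ have no sensors. After padding outputs with zeros, Assumption \ref{ass:lip} holds with $\Lambda_0$ depending only on $q$.

\emph{Step 2: Detectability.} Take arbitrary sequences $x,x'$ up to time $T$, and restrict all sums to those times. Write $e=x-x'$ and $\mathcal R=\|K(x)-K(x')\|^2$. For a slot $u$, let $p_u$ be the difference of its dynamic residuals. For $u\in\mathcal T$, let $\alpha_u=\|h_u(x_u)-h_u(x'_u)\|$. Then $\sum\|p_u\|^2+\sum\alpha_u^2=\mathcal R$.

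For $u\in\mathcal T$, set $\pi_u=(\varnothing,\varnothing)$ if $\|e_u\|\le d_{S_u}(x_u)+d_{S_u}(x'_u)$. Otherwise, let $\pi_u$ index points of $S_u$ nearest to $x_u$ and $x'_u$. In both cases, Lemma \ref{lem:sensor} gives
\begin{gather}
\|e_u-E_u(\pi_u)\|\le16\alpha_u,\label{eq:snap}\\
\|F_u(x_u)-F_u(x'_u)-(E_c(\pi_u))_{c\in\mathrm{ch}(u)}\|\le96\alpha_u.\nonumber
\end{gather}
For a child $c$ of $u$, $e_c=p_c+[F_u(x_u)-F_u(x'_u)]_c$. At the root, $e_{\rm root}=p_{\rm root}$. Consequently, $\|E_{\rm root}(\pi_{\rm root})\|^2\le C\mathcal R$ and
\[
\sum_u\sum_{c\in\mathrm{ch}(u)}\|E_c(\pi_c)-E_c(\pi_u)\|^2\le C\mathcal R .
\]
Use (b) at the root. At every other vertex $c$, use (d) to replace $W_c(\pi_c)$ by $W_c(\pi_u)$, and then apply (c). This gives
\[
\sum_{u\in\mathcal T}W_u(\pi_u)\le\mu^2\sum_{u\text{ not a leaf}}W_u(\pi_u)+C\mathcal R .
\]
Since $1-\mu^2=1/g$, property (b) and \eqref{eq:snap} now imply
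\begin{equation}\label{eq:diss}
\frac1g\sum_{u\in\mathcal T}\|e_u\|^2+\sum_{\text{leaves }a}\|e_a\|^2\le C\mathcal R .
\end{equation}

By Young's inequality and $(\sum_{j=0}^\tau2^j)^2\le4g$, the squared error on the chain of a leaf $a$ is at most $4g$ times the sum of $\|e_a\|^2$ and the terms $\|p_u\|^2$ on that chain. On unused slots, $e_u=p_u$. Together with \eqref{eq:diss}, this yields $\|e\|^2\le C_0g\mathcal R$ for an absolute constant $C_0\ge1$. We take $g=\gamma^2/C_0$ and $\gamma_0=2\sqrt{C_0}$, so that the plant is $\gamma$-detectable.

\emph{Step 3: Width of any framer.} Let the component of $w_0$ that drives the root lie in $[-2,2]^{2q}$. Let the initial interval and all other noise intervals be $\{0\}$, and let $y\equiv0$. Then $\|\delta\|^2=32q$.

For every $a\in\mathcal A$, the input $s_{\rm root}(a)$ produces $x_u=s_u(a)$ throughout $\mathcal T$, and all sensors read zero. All these trajectories are therefore consistent. At the end of the chain of a leaf $a$, the trajectories for $a$ and $\varnothing$ are at distance $2^\tau\mu^{|a|}8^{-L}$. Summing over these $P$ distinct slots gives
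\[
32q\,\Gamma^2\ge P\,4^\tau\mu^{2(r+g+1)}64^{-L}.
\]
Now $4^\tau\ge g/4$, $\mu^2\ge e^{-2/g}$ and $64^{-L}\ge P^{-2\eta}/64$. Also $P\ge gb_G(r)/(\tau+1)$, the ratio $(\tau+1)/g^{2\eta}$ is bounded, and $4(1-2\eta)\ge2$. With positive constants depending only on $\eta$, we conclude that
\[
\Gamma^2\ge c'gP^{1-2\eta}e^{-2r/g}\ge c''\big(g^2b_G(r)e^{-4r/g}\big)^{1-2\eta}.
\]
The last bracket equals $16\Vol_G(g/4)$. This proves the theorem with $c_0=1/(4C_0)$.
\end{proof}

Combining the two bounds answers Problem \ref{prob}.

\begin{thm}[Volume Law and Size-Independent Gain]\label{thm:main}
Fix $d$, $\eta\in(0,1/4]$, $m\ge m_0(\eta)$ and $\Lambda\ge\Lambda_0(\eta)$. There are $c,C>0$ such that \eqref{eq:law} holds for every graph of maximum degree at most $d$ and every $\gamma\ge\gamma_0$.

Moreover, for any family $\mathcal F$ of graphs of bounded degree, the following are equivalent:
\begin{enumerate}[(i)]
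\item $\mathcal F$ has subexponential growth.
\item For all $m,\Lambda,\gamma$, there are $N,M,\Gamma$ such that \eqref{eq:obs} is an ISS interval observer with gain at most $\Gamma$ for every $\gamma$-detectable plant with these parameters on every $G\in\mathcal F$.
\item For all $m,\Lambda,\gamma$, $\sup_{G\in\mathcal F}\Gamma^*_G(m,\Lambda,\gamma)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Adding states with zero dynamics preserves $\gamma$-detectability, and $\Vol_G$ is increasing. So \eqref{eq:law} follows from Theorems \ref{thm:upper} and \ref{thm:lower}. Theorem \ref{thm:upper} and \eqref{eq:growth} show that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, choose $\gamma\ge\gamma_0$ with $c_0\gamma^2\ln\beta>1$. Then (iii) fails by \eqref{eq:growth} and Theorem \ref{thm:lower} with $\eta=1/4$.
\end{proof}

\section{Illustrative Examples}

We evaluate the bounds on standard graph families and then treat contracting plants.

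\subsection{Grids and Exponentially Growing Networks}

For the family of $D$-dimensional grids, $b(r)$ has order $(r+1)^D$, so $\sup_G\Vol_G(g)$ has order $g^{D+2}$ for $g\ge1$. The proposed observer therefore has gain $O(\gamma^{D+2})$ for any number of nodes. By Theorem \ref{thm:lower}, no smaller exponent is valid for all $m$ and $\Lambda$. The case $D=0$ is a single node: even at fixed state dimension, the optimal gain can be nearly quadratic in $\gamma$.

Now let $\beta>1$, as for binary trees. By \eqref{eq:growth}, the gain is size-independent when $4\gamma^2\kappa^2\ln\beta<1$. For large enough $m$ and $\Lambda$, it is unbounded when $\gamma\ge\gamma_0$ and $c_0\gamma^2\ln\beta>1$. Thus the transition occurs at $\gamma$ of order $(\ln\beta)^{-1/2}$.

\subsection{Contracting Networks}

Call a plant $\lambda$-contracting if each stacked map $f_t=(f_{i,t})_i$ is $\lambda$-Lipschitz, where $0<\lambda<1$. On any graph, such a plant is $(1-\lambda)^{-1}$-detectable, and a copy of its dynamics is a point observer with $\ell_2$ gain at most $(1-\lambda)^{-1}$. The next result shows that the necessity of subexponential growth does not rely on time variation or on high-dimensional sensors.

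\begin{thm}[Contraction Threshold]\label{thm:contract}
Let $\mathcal F$ have bounded degree and growth rate $\beta$.
\begin{enumerate}[(i)]
\item If $\lambda^2\beta<1$, every $\lambda$-contracting plant on a graph in $\mathcal F$ has a correct framer with gain at most $\sqrt m\sum_{k\ge0}\lambda^k\sqrt{b(k)}<\infty$.
\item If $\lambda^2\beta>1$, there are smooth, time-invariant, $\lambda$-contracting plants on graphs in $\mathcal F$, with a common node dimension and no sensors, whose optimal gains are unbounded.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $e$ be the difference of two consistent sequences. Their states outside $B(i,k+1)$ can be made equal without changing the updates in $B(i,k)$. Hence, with $e_{-1}=0$,
\[
\|e_t\|_{B(i,k)}\le\lambda\|e_{t-1}\|_{B(i,k+1)}+\|\delta_t\|_{B(i,k)} .
\]
The interval hull of the consistent states therefore satisfies $\|\varepsilon_{i,t}\|\le\sqrt m\sum_{k\le t}\lambda^k\|\delta_{t-k}\|_{B(i,k)}$. Taking the Euclidean norm over sites gives the bound.

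(ii) Choose $r$ with $(\lambda\sqrt\beta)^r>32$, and let $n=b(r)$ and $s_j=(\lambda^r/32)^j$. Let $\psi(z)=\chi(\|z\|)z$ on $\R^n$. Here $\chi$ is smooth, takes values in $[0,1]$, equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$ and satisfies $|\chi'|\le6$. Then $\psi$ is $4$-Lipschitz.

Take a breadth-first tree rooted at a node $o$. Call its nodes of depth $jr$ the \emph{checkpoints of level $j$}. Each checkpoint has at most $n$ checkpoints of the next level below it. Assign distinct basis vectors $\mathbf e_u\in\R^n$ to these successors $u$.

The root has one register in $\R^n$, with update zero. For each checkpoint $u$ of level $j+1$, reserve one register at each of the $r$ nodes on the path from its preceding checkpoint to $u$, excluding the former. The last of these is the register of $u$. If $z$ is the register of the preceding checkpoint, the first register on the path has update
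\[
\frac{\lambda s_j}{4}\,\psi\Big(\frac z{s_j}-\mathbf e_u\Big).
\]
Each later register on the path is updated to $\lambda$ times its predecessor. A node needs at most $n$ registers, so $m=n^2$ suffices, with update zero for unused states.

Every update reads at most one register. Every register is read either by at most one linear update, or by bumps whose supports are disjoint because $\|\mathbf e_u-\mathbf e_{u'}\|=\sqrt2>1$. So the Jacobian of the stacked map has norm at most $\lambda$ everywhere.

Let the only uncertainty be $w_0\in[-2,2]^n$ at the root, so that $\|\delta\|=4\sqrt n$. By induction, the register of any one checkpoint of level $j$ can take every value of norm at most $2s_j$ at time $1+jr$. Indeed, $z=s_j(\mathbf e_u+z')$ with $\|z'\|\le1/4$ delivers $\lambda^rs_jz'/4$ to $u$. If there are $P_j$ checkpoints of level $j$, every correct framer thus has gain at least $s_j\sqrt{P_j}$.

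Given $k$, choose $G$ and $o$ with $|B(o,kr)|\ge\beta^{kr}$. Every node of this ball is within distance $r$ of a checkpoint of level at most $k$. So $P_j\ge\beta^{kr}/((k+1)n)$ for some $j\le k$. Since $s_j\ge s_k$, the gain is at least
\[
\frac{\big((\lambda\sqrt\beta)^r/32\big)^k}{\sqrt{(k+1)n}},
\]
which tends to infinity with $k$.
\end{proof}

If the root's noise interval is kept constant in time, as in \cite{source}, the same lower bound holds for $\|\varepsilon_t\|/\|\Delta w\|$ at all large $t$.

Nonlinearity is essential in this example. Suppose each node instead depends linearly on its parent alone, with system matrix $A$ and $\|A\|\le\lambda$. The block columns of $A^k$ then have disjoint row supports, so $\||A^k|\|\le\sqrt m\,\lambda^k$. The interval hull of the consistent states thus has gain at most $\sqrt m/(1-\lambda)$ on every tree.

\section{Conclusion and Future Work}

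Nearly matching bounds were derived for the worst-case optimal $\mathcal H_\infty$ gain of interval observers on detectable, globally Lipschitz DT networks of bounded degree with additive noise. Uniform detectability guarantees a size-independent gain exactly under subexponential growth, and in that case a local ISS observer suffices. On every other family, even smooth contracting plants can force all correct framers to have unbounded gain.

The bounds concern the worst plant in a class and do not establish optimality for an individual plant. Under subexponential growth, the number of grid points per node is independent of the network size, but it is exponential in the size of the window. Future work includes replacing the grid by convex programs, removing the loss $\eta$, and treating continuous-time plants and the critical case $\lambda^2\beta=1$.

\end{document}
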